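# A TANGENT-LINE PROOF OF THE STEP-SIZE LEMMA FOR NOISY GRADIENT METHODS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gradient methods that work with inexact gradients are often run with a step-size that is first held constant and then decreased like $1/k$. The main result of Khirirat, Wang, Magnússon and Johansson (ICASSP 2021) is an explicit $\mathcal{O}(1/k)$ error bound for this schedule. This paper proves that result by an induction whose step takes one line. The bound we propagate is a convex solution of a differential equation, and the error recursion follows its tangent line. No exponential estimates or comparisons of sums with integrals are needed. Both of the original bounds follow at once, without their correction terms. We also show how the result applies to zeroth-order and compressed gradient methods.

***Index Terms*—** Step-size schedules, noisy gradients, Chung's lemma, convexity, Euler's method.

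## 1. INTRODUCTION

Optimization algorithms in signal processing and learning often rely on gradients that have been sampled, compressed, or estimated from function values. A large step-size then removes the initial error quickly, while a small one suppresses the noise. Khirirat et al. [1] analyze a schedule that moves from the first regime to the second. Their central result, Lemma 1 of [1], bounds a scalar Lyapunov recursion under this schedule, and their convergence rates are all derived from it.

The study of such recursions goes back to Chung [2]; see also [3, chapter 2]. Explicit bounds are commonly obtained by unrolling the recursion and estimating the resulting sums by integrals [1, 4]. Short proofs by induction [5, 6, 7] or telescoping [8, 9] give weaker bounds or cover only specially tuned schedules. The simplest earlier argument we know that reaches the full result of [1] is due to Jiang, Li, Milzarek and Qiu [10]. It treats the noise by convexity, and then treats the initial error by estimating a product with an exponential and an integral.

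**Contributions:** We prove Lemma 1 of [1] over its whole parameter range with a single tangent-line inequality, which handles the noise and the initial error together. The underlying fact, that an Euler step undershoots a convex solution, is textbook calculus, and its use on the noise term appears in [10]. Our step is to apply it to the entire bound, which makes the remaining estimates of [10] unnecessary. The inequality we obtain is slightly sharper than those in [1]. It can also be deduced from [10], so our contribution is the proof.

**Notation:** Iterations are indexed by $k=0,1,2,\ldots$. We write $\lfloor s\rfloor$ for the integer part of $s$, $\|\cdot\|$ for the Euclidean norm on $\mathbb{R}^d$, and $\mathbf{E}$ for expectation.

## 2. CENTRAL LEMMA: A CONVEX BOUND FOR THE LYAPUNOV RECURSION

Let $A>0$ and $B\ge 0$, and consider nonnegative numbers $V_k$ that satisfy

$$V_{k+1}\le(1-A\gamma_k)V_k+\gamma_k^2B. \tag{1}$$

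To see which bound to expect, put $t=k+1$ and $\gamma_k=\alpha/t$. The right-hand side of (1) is then an Euler step of unit length for the differential equation

$$h'(t)=-\frac{A\alpha}{t}\,h(t)+\frac{B\alpha^2}{t^2}. \tag{2}$$

For $A\alpha>1$ and any constant $D$, differentiation shows that (2) is solved by

$$h(t)=\frac{B\alpha^2}{(A\alpha-1)\,t}+\frac{D}{t^{A\alpha}}. \tag{3}$$

If $D\ge0$, this function is a nonnegative combination of negative powers of $t$, so it is convex on $(0,\infty)$. This is all that the next result requires.

**Lemma 1.** *Let (1) hold with*

$$\gamma_k=\min\left\{\gamma,\frac{\alpha}{k+1}\right\},$$

*where $\gamma\in(0,1/A)$ and $A\alpha>1$. Let $k^*=\lfloor\alpha/\gamma\rfloor-1\ge0$ be the last index with $\gamma_k=\gamma$, and put*

$$V_0^*=(k^*+2)^{A\alpha}\left((1-A\gamma)^{k^*+1}V_0+\frac{B\gamma}{A}\right).$$

*Then, for every $k>k^*$,*

$$V_k\le\frac{B\alpha^2}{(A\alpha-1)(k+1)}+\frac{V_0^*}{(k+1)^{A\alpha}}. \tag{4}$$

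*Proof.* Take $D=V_0^*$ in (3). We show by induction that $V_k\le h(k+1)$ for $k\ge k^*+1$.

For $k\le k^*$, Eq. (1) reads $V_{k+1}-B\gamma/A\le(1-A\gamma)(V_k-B\gamma/A)$. This gives the base case:

$$V_{k^*+1}\le(1-A\gamma)^{k^*+1}V_0+\frac{B\gamma}{A}=\frac{V_0^*}{(k^*+2)^{A\alpha}}\le h(k^*+2).$$

Now let $k>k^*$ and $t=k+1$, so that $\gamma_k=\alpha/t<1/A$. If $V_k\le h(t)$, then (1), (2) and the convexity of $h$ give, in turn,

$$V_{k+1}\le\left(1-\frac{A\alpha}{t}\right)h(t)+\frac{B\alpha^2}{t^2}=h(t)+h'(t)\le h(t+1).\qquad\square$$

Under the same hypotheses, Lemma 1 of [1] asserts that, with $\nu=(1+1/(k^*+2))^2$,

$$V_k\le\frac{B\alpha^2\nu}{(A\alpha-1)(k+1)}+\frac{V_0^*}{(k+1)^{A\alpha}}+\frac{B\alpha^2\nu}{(k+1)^2}, \tag{5}$$

and that, for $\alpha=2/A$,

$$V_k\le\frac{4B}{A^2(k+1)}+\frac{V_0^*+2\ln(k+1)+2}{(k+1)^2}. \tag{6}$$

Eq. (4) implies (5) because $\nu\ge1$. For $\alpha=2/A$, Eq. (4) is exactly (6) with the positive term $2\ln(k+1)+2$ deleted. Both assertions of [1] are therefore proved.

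*Remark (the switching index).* In [1], $k^*$ is defined as $\max\{0,\alpha/\gamma-1\}$ and used as an index. It is thus tacitly an integer, and it then equals ours. If $\alpha/\gamma$ is not an integer, (5) and (6) hold with our $k^*$. One may even keep the unrounded value everywhere except in the exponent of $1-A\gamma$. Doing so leaves the range of $k$ unchanged, keeps $\nu\ge1$, and can only enlarge $V_0^*$.

In that exponent, rounding is unavoidable. Take $A=1$, $B=0$, $\alpha=2$, $\gamma=4/5$ and equality in (1), so that $V_2=V_0/25$. The unrounded value $k^*=3/2$ would give

$$\frac{V_0^*}{3^2}=\frac{49}{36\sqrt5}\,V_2\approx0.61\,V_2,$$

and both (5) and (6) would fail at $k=2$ for large $V_0$.

## 3. APPLICATIONS: NOISY METHODS FOR STRONGLY CONVEX PROBLEMS

Theorems 1 and 2 of [1] state, without proof, that two algorithms satisfy (1). These statements play no part in the proof above. Each needs an amendment, so for completeness we prove amended versions by standard arguments (cf. [11] and [8, 9]) and show why a change is required.

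The problem is to minimize $F=\frac1n\sum_{i=1}^nf_i$ over $\mathbb{R}^d$ under the following conditions.

**Assumption 1.** *Every gradient $\nabla f_i$ is $L$-Lipschitz.*

**Assumption 2.** *The function $F$ is $\mu$-strongly convex with $\mu>0$. Its minimizer is denoted by $x^\star$.*

We use three standard facts [12, section 2.1]. For all $x,y\in\mathbb{R}^d$,

$$\frac\mu2\|y-x\|^2\le F(y)-F(x)-\langle\nabla F(x),y-x\rangle\le\frac L2\|y-x\|^2, \tag{7}$$

$$\|\nabla F(x)\|^2\ge2\mu\,(F(x)-F(x^\star)), \tag{8}$$

and, if $f_i$ is convex,

$$\|\nabla f_i(y)-\nabla f_i(x)\|^2\le2L\,\big(f_i(y)-f_i(x)-\langle\nabla f_i(x),y-x\rangle\big). \tag{9}$$

Both algorithms start from a fixed $x_0$ and iterate $x_{k+1}=x_k-\gamma_kg_k$, with fresh randomness at each step.

### 3.1. Zeroth-order Methods

Let $u_k$ be a standard Gaussian vector. The finite-difference estimator of [11], with the smoothing parameter set to $\gamma_k$ as in [1], is

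$$g_k=\frac{F(x_k+\gamma_ku_k)-F(x_k)}{\gamma_k}\,u_k.$$

**Theorem 1.** *If $0<\gamma_k\le1/(4(d+2)L)$, then (1) holds with*

$$V_k=\mathbf{E}F(x_k)-F(x^\star),\qquad A=\mu,\qquad B=L(d+2)^2/8.$$

*Proof.* Condition on $x_k$, and write $G=\nabla F(x_k)$ and $u=u_k$. By (7), $g_k=\langle G,u\rangle u+e$ with $\|e\|\le L\gamma_k\|u\|^3/2$. The Gaussian moments we need are

$$\mathbf{E}\langle G,u\rangle^2=\|G\|^2,\qquad\mathbf{E}\big[\langle G,u\rangle^2\|u\|^2\big]=(d+2)\|G\|^2,$$

and $\mathbf{E}\|u\|^6=d(d+2)(d+4)\le(d+2)^3$. Combining (7) with $-\langle G,e\rangle\le\|G\|^2/4+\|e\|^2$ and $\|g_k\|^2\le2\langle G,u\rangle^2\|u\|^2+2\|e\|^2$ gives

$$\begin{aligned}\mathbf{E}F(x_{k+1})&\le F(x_k)-\gamma_k\left(\tfrac34-(d+2)L\gamma_k\right)\|G\|^2+\gamma_k(1+L\gamma_k)\,\mathbf{E}\|e\|^2\\&\le F(x_k)-\tfrac12\gamma_k\|G\|^2+\tfrac12L^2(d+2)^3\gamma_k^3.\end{aligned}$$

The last term is at most $\gamma_k^2B$. Apply (8) and take total expectations. $\square$

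The larger range $\gamma_k\le1/L$ given in [1] is not valid, even in expectation. Let $F(x)=\|x\|^2/2$ and $d\ge2$. A step along $u_0$ preserves the component of $x_0$ orthogonal to $u_0$, so $V_1\ge(1-1/d)V_0$. For $\gamma_0>1/d$ and large $\|x_0\|$, this contradicts (1) with $A=\mu=1$.

### 3.2. Compressed Gradient Methods

Let $Q$ be a random map with $\mathbf{E}Q(v)=v$ and $\mathbf{E}\|Q(v)\|^2\le q\|v\|^2$ for all $v$, and let

$$g_k=\frac1n\sum_{i=1}^nQ(\nabla f_i(x_k)).$$

**Theorem 2.** *If every $f_i$ is convex and $0<\gamma_k\le1/(2qL)$, then (1) holds with*

$$V_k=\mathbf{E}\|x_k-x^\star\|^2,\qquad A=\mu,\qquad B=\frac{2q}n\sum_{i=1}^n\|\nabla f_i(x^\star)\|^2.$$

*Proof.* Condition on $x_k$, and write $\Delta=F(x_k)-F(x^\star)$. Jensen's inequality, (9) and $\nabla F(x^\star)=0$ give

$$\mathbf{E}\|g_k\|^2\le\frac qn\sum_{i=1}^n\|\nabla f_i(x_k)\|^2\le\frac{2q}n\sum_{i=1}^n\|\nabla f_i(x_k)-\nabla f_i(x^\star)\|^2+B\le4qL\Delta+B.$$

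Since $\mathbf{E}g_k=\nabla F(x_k)$, Eq. (7) gives $\langle\mathbf{E}g_k,x_k-x^\star\rangle\ge\Delta+\frac\mu2\|x_k-x^\star\|^2$. Expanding the square, we obtain

$$\mathbf{E}\|x_{k+1}-x^\star\|^2\le(1-\mu\gamma_k)\|x_k-x^\star\|^2-2\gamma_k(1-2qL\gamma_k)\Delta+\gamma_k^2B.$$

Drop the nonpositive middle term and take total expectations. $\square$

Convexity of the $f_i$ is not listed in [1], but it cannot be omitted. Take $d=1$, $n=2$, $f_1(x)=x^2/2$ and $f_2(x)=-(1-2\mu)x^2/2$ with $\mu\le1/16$. Let $Q$ multiply its argument by $0$ or $2$ with equal probability, independently for the two gradients. Then $L=1$, $q=2$ and $B=0$. For $\gamma_0=1/4$ and $x_0\neq0$,

$$V_1\ge\big((1-\mu/4)^2+1/64\big)V_0>(1-\mu/4)V_0.$$

The step-size limits in both theorems are below $1/\mu$, since $\mu\le L$ and $q\ge1$. Taking $\gamma$ equal to the relevant limit and $\alpha=2/\mu$, Lemma 1 gives for either method

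$$V_k\le\frac{4B}{\mu^2(k+1)}+\frac{V_0^*}{(k+1)^2},\qquad k>k^*.$$

## 4. COMPARISON WITH EARLIER PROOFS

The constant phase is handled by the same geometric estimate in every approach, so we compare only the decaying phase.

The closest argument is that of [10, Theorem 2.1 and Lemma 2.4(b)]. Specialized to (1), it has four steps:

1. The tangent-line inequality for $1/t$ shows that $r_k=B\alpha^2/((A\alpha-1)(k+1))$ satisfies (1) with the inequality reversed.
2. The recursion for $V_k-r_k$ is unrolled, and its initial value is replaced by its positive part.
3. The resulting product $\prod_i(1-A\alpha/(i+1))$ is bounded by the exponential of a harmonic sum.
4. That sum is compared with an integral.

Our proof performs only the first step, with $h$ in place of $r$. The added term $D/t^{A\alpha}$ needs no estimate of its own, because it is convex and solves the homogeneous part of (2). Table 1 lists what each proof uses.

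| Ingredient | [1] | [10], specialized | This paper |
|---|---|---|---|
| Unrolled expression | sum of products | product | none |
| Inequality $1+x\le e^x$ | yes | yes | no |
| Sums compared with integrals | 4 | 1 | 0 |
| Tangent-line inequalities for the bound | 0 | 1 | 1 |
| Separate calculation for $\alpha=2/A$ | yes | no | no |

**Table 1:** Ingredients used in the decaying phase to reach (5) and (6).

The shorter argument also gives the general form of [10, Lemma 2.4(b)]. Suppose that $a_{j+1}\le(1-c/t)a_j+b/t^{p+1}$, where $t=t_0+j$, $t_0\ge c>p>0$ and $b\ge0$. For $D\ge0$, the function

$$h(t)=\frac{b}{(c-p)t^p}+\frac D{t^c}$$

is convex and solves $h'=-ch/t+b/t^{p+1}$. Choose the least $D\ge0$ with $a_0\le h(t_0)$. The same induction step gives $a_j\le h(t_0+j)$ for all $j$, which is that lemma.

The other short proofs do not reach (5). The inductions in [5, 6, 7] propagate a bound proportional to the step-size, whose constant must absorb the initial error. They therefore give neither a leading term independent of $V_0$ nor the decay $k^{-A\alpha}$ of the initial error. The telescoping arguments in [8, 9] use quadratic weights, which are tied to schedules with $\gamma_k\sim2/(Ak)$. Continuous-time models have also guided discrete comparison lemmas for stochastic gradient descent, for example in [13].

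## 5. CONCLUSIONS

In its decaying phase, the Lyapunov recursion of a noisy gradient method is dominated by the Euler scheme of a linear differential equation. The relevant solution of that equation is convex, so it lies above its tangent lines and hence above the sequence. This observation proves the step-size lemma of [1] in one induction. It also shows that the factor $\nu$, the last term of (5) and the logarithmic correction in (6) can all be removed.
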